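\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gp}{\gamma_{\mathsf{p}}}
\newcommand{\gs}{\gamma_{\mathsf{s}}}
\newcommand{\reg}{\mathbf{1}_{\mathrm{reg}}}

\begin{document}

\title{Exact Small-Noise Asymptotics for the Vector-Valued Witsenhausen Counterexample with Causal Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the vector-valued Witsenhausen counterexample with non-causal encoder and causal decoder, in the limit of long blocks. For every state variance $Q$ and every power $0<P<Q$, we determine the optimal estimation cost up to a factor that tends to one as the noise variance $N$ tends to zero. It is $K\Delta\sqrt{\pi N/2}\,e^{-\Delta^2/(8N)}$, where $K$ is an explicit constant and $\Delta$ is the period for which the initial state, reduced modulo $\Delta$, has entropy power $P$. The cost is unchanged if the random variables must have densities, so the formula stated by Le~Treust and Oechtering for that class does not hold. All designs that attain the optimal exponent induce the same limiting law of the internal state. This law has a smooth density, and causal encoders cannot attain the exponent. We also determine the least power needed for an estimation cost $S$, with a relative error that vanishes as $S/N\to0$, uniformly in $Q\geq N$.
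\end{abstract}

\section{Introduction}

When the agents of a control system cannot talk to each other, what one of them knows reaches the others only through the state. Witsenhausen \cite{W68} showed that this can make linear policies suboptimal, even with two agents, Gaussian variables and quadratic costs. In his example the first agent spends a power $P$ to modify a state of variance $Q$, and the second agent estimates the result in noise of variance $N$.

For the scalar problem, Mitter and Sahai \cite{MS99} showed that quantization can beat linear policies by an unbounded factor, Wu and Verd\'u \cite{WV11} studied the optimal policy through optimal transport, and Lu and Li \cite{LL26} recently found the parameters for which it is linear. For vectors and two non-causal agents, schemes and lower bounds were given in \cite{GS10,GPS13,GWS15}. There, dirty paper coding reaches zero estimation cost whenever $P\geq N$, so the lower bounds for long blocks are trivial in that range. A causal encoder with a non-causal decoder is treated in \cite{ZOL24,ZOL25}.

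We consider the non-causal encoder and causal decoder of Le~Treust and Oechtering \cite{LO21}. Their main theorem states that, among random variables with densities, the optimal cost is obtained by time sharing between linear schemes. The journal version \cite{LO24} states this for jointly Gaussian variables only. It also gives a single-letter description of the achievable costs, proposes a scheme that conveys the sign of the internal state, and leaves the optimal choice of auxiliary variables open.

In this work, we solve this optimization problem asymptotically as $N\to0$, for every $P\in(0,Q)$ and with no restriction on the designs. We obtain both the exponent and the constant in front of it (Theorem~\ref{th:main}), an estimate of the optimal power that is uniform in $Q\geq N$ (Theorem~\ref{th:uniform}), and the limiting law of the states under optimal designs (Theorem~\ref{th:structure}). We do not determine the exact cost at a fixed $N>0$.

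Our upper bound applies the coding theorem of \cite{LO24}, whose block-Markov principle goes back to Gossner, Hern\'andez and Neyman \cite{GHN06}, to a lattice whose shift is announced in advance. Letting past symbols select the current quantizer is also the idea of trellis-coded quantization \cite{MF90}. Our lower bound starts from the genie-aided information constraint of \cite{LO21}. The small-noise estimation error of a \emph{fixed} constellation was computed by Alvarado, Br\"annstr\"om, Agrell and Koch \cite{ABAK14}, and the entropy of a wrapped Gaussian is familiar from modulo-lattice channels \cite{FTC00}. The new step is to show that every good design is close to a randomly shifted lattice, and to identify the spacing, the weights and the law of the shift.

\section{System Model}

Logarithms are natural and $\phi_v$ is the density of $\mc{N}(0,v)$. The sequences $X_0^n\sim\mc{N}(0,Q\mathbb{I})$ and $Z_1^n\sim\mc{N}(0,N\mathbb{I})$ are independent, with $Q,N>0$. The internal state and the channel output are
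\begin{equation}
X_1^n=X_0^n+U_1^n,\qquad Y_1^n=X_1^n+Z_1^n .
\end{equation}

\begin{definition}
A design of length $n$ consists of a stochastic encoder that maps $X_0^n$ to $U_1^n$, and of stochastic decoders $g_t$ that map $Y_1^t=(Y_{1,1},\dots,Y_{1,t})$ to $U_{2,t}$. Its costs are
\begin{equation}
\gp=\frac1n\sum_{t=1}^n\E\big[U_{1,t}^2\big],\qquad
\gs=\frac1n\sum_{t=1}^n\E\big[(X_{1,t}-U_{2,t})^2\big].
\end{equation}
The encoder is causal if each $U_{1,t}$ is a function of $X_0^t$ and of private randomness.
\end{definition}

\begin{definition}
A pair $(P,S)$ is achievable if, for every $\varepsilon>0$ and all large $n$, some design has $\gp\leq P+\varepsilon$ and $\gs\leq S+\varepsilon$.\footnote{In \cite{LO21,LO24} the costs must be met with equality. This gives the same pairs, since known offsets in $U_1^n$ and $U_2^n$ absorb any surplus.} We write $S^\star(P)$ for the least achievable $S$ at power $P$, and $P^\star(S)$ for the least achievable $P$ at estimation cost $S$. The cost $S_{\mathsf{c}}(P)$ is defined like $S^\star(P)$, using only designs for which $(X_0^n,U_1^n,Y_1^n,U_2^n)$ has a joint density.
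\end{definition}

For $P\geq Q$, the choice $U_1^n=-X_0^n$ gives $S^\star(P)=0$. The only result on this model that our proofs take from the literature is the following.

\begin{theorem}[{direct part of \cite[Theorem 3]{LO24}}]\label{th:coding}
Let $W_1$ and $W_2$ be discrete or continuous auxiliary random variables. Suppose that $(U_1,W_1,W_2)$ is drawn conditionally on $X_0\sim\mc{N}(0,Q)$, that $X_1=X_0+U_1$ and $Y_1=X_1+Z_1$ with an independent $Z_1\sim\mc{N}(0,N)$, and that $U_2$ is a function of $(W_2,Y_1)$. If
\begin{equation}
I(W_1;Y_1|W_2)-I(W_1,W_2;X_0)\geq0,\label{eq:IC}
\end{equation}
then $\big(\E[U_1^2],\E[(X_1-U_2)^2]\big)$ is achievable.
\end{theorem}

\begin{lemma}\label{lem:density}
In a design with $\gp<\infty$, the decoders can be made deterministic and bounded with an arbitrarily small increase of $\gs$. Moreover, $S_{\mathsf{c}}(P)=S^\star(P)$ for all $P\geq0$.
\end{lemma}

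\begin{definition}
For $v,\Delta>0$, the wrapped Gaussian density, its entropy and its entropy power are
\begin{equation}
\theta_{v,\Delta}(x)=\sum_{j\in\Z}\phi_v(x+j\Delta),\qquad
h_v(\Delta)=-\int_0^\Delta\theta_{v,\Delta}\log\theta_{v,\Delta},\qquad
\Pi_v(\Delta)=\frac{e^{2h_v(\Delta)}}{2\pi e}.
\end{equation}
We also set
\begin{equation}
m_N(\Delta)=\Delta\sqrt{\frac{\pi N}{2}}\;e^{-\Delta^2/(8N)},\qquad
\epsilon_v(\Delta)=2\sum_{j\geq1}e^{-j^2\Delta^2/(8v)}.
\end{equation}
To a period $\Delta>0$ and a variance $\tau\in(0,Q)$ we associate the following functions on $\R$:
\begin{equation}
\rho=\theta_{Q-\tau,\Delta},\quad
\psi=\frac{\phi_Q}{\theta_{Q,\Delta}},\quad
k=\psi*\phi_\tau,\quad
\eta(u)=\sum_{j\geq0}k'(u-j\Delta),\quad
b(u)=\sqrt{k(u)k(u+\Delta)}.\label{eq:functions}
\end{equation}
\end{definition}

The translates of $\psi$ by $\Delta\Z$ sum to one. Hence so do those of $k$, and
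\begin{equation}
\int_\R\psi\,\chi=\int_0^\Delta\chi\qquad\text{for every bounded $\Delta$-periodic function }\chi.\label{eq:unfold}
\end{equation}

\begin{lemma}\label{lem:Pi}
The map $\Delta\mapsto\Pi_v(\Delta)$ is an increasing bijection from $(0,\infty)$ onto $(0,v)$. The ratio $\Pi_v(\Delta)/\Delta^2$ is non-increasing in $\Delta$ and non-decreasing in $v$, and
\begin{equation}
v\,e^{-2\epsilon_v(\Delta)}\leq\Pi_v(\Delta)\leq\frac{\Delta^2}{2\pi e}.\label{eq:Pibounds}
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:kernel}
The function $\eta$ is a probability density. Its distribution function $F$ satisfies
\begin{equation}
k(u)=F(u)-F(u-\Delta).\label{eq:kF}
\end{equation}
Both $k$ and $\eta$ are Lipschitz and lie between $C^{-1}e^{-Cu^2}$ and $Ce^{-u^2/C}$, for a constant $C=C(Q,\Delta,\tau)$ that is locally bounded in $\tau$.
\end{lemma}

\begin{theorem}\label{th:main}
Fix $0<P<Q$. Let $\Delta$ be the unique solution of $\Pi_Q(\Delta)=P$, that is, of
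\begin{equation}
h(X_0\bmod\Delta)=\tfrac12\log(2\pi eP),
\end{equation}
and take $\tau=P$ in \eqref{eq:functions}. Then, as $N\to0$,
\begin{equation}
S_{\mathsf{c}}(P)=S^\star(P)=\big(K+o(1)\big)\,\Delta\sqrt{\frac{\pi N}{2}}\;\exp\Big(-\frac{\Delta^2}{8N}\Big),\label{eq:main}
\end{equation}
where $K\in(0,\infty)$ is given by
\begin{equation}
K=\lambda\int_\R\rho\,\eta,\qquad
\log\lambda=\frac{\int_\R\rho\,\eta\,\log(b/\eta)}{\int_\R\rho\,\eta}.\label{eq:K}
\end{equation}
\end{theorem}

The integrals in \eqref{eq:K} converge by Lemma~\ref{lem:kernel}. The next result is less precise, but it allows all parameters to vary together.

\begin{theorem}\label{th:uniform}
There are absolute constants $C_0$ and $\Lambda_0$ such that, whenever $Q\geq N$, $S>0$ and $\Lambda=\log(N/S)\geq\Lambda_0$,
\begin{equation}
\bigg|\frac{P^\star(S)}{\Pi_Q\big(\sqrt{8N\Lambda}\big)}-1\bigg|\leq C_0\,\frac{\log\Lambda}{\Lambda}.
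\end{equation}
\end{theorem}

The lower bounds in these two theorems are proved in Sec.~\ref{sec:lowerU} and \ref{sec:lowerM}, and the upper bounds in Sec.~\ref{sec:upper}. The proofs of the lemmas follow them.

\begin{remark}
For fixed $P\in(0,Q)$ and small $N$, \cite[Theorem 2]{LO21} gives $S_{\mathsf{c}}(P)=N(Q-N-P)/Q$, which contradicts \eqref{eq:main}. The converse in \cite{LO21} bounds the estimation error from below by the entropy power of $X_1$ given $(Y_1,W_2)$, and then replaces this entropy by its Gaussian value. That value is only an upper bound on the entropy. The statement for Gaussian variables in \cite[Theorem 11]{LO24} is not affected.
\end{remark}

\section{The shifted lattice strategy}\label{sec:strategy}

Given $\Delta>0$ and $\tau\in(0,Q)$, let $(X_0,T)$ have the joint density
\begin{equation}
(x,u)\longmapsto\psi(x)\,\phi_\tau(u-x)\,\rho(u).\label{eq:law}
\end{equation}
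Since $\rho*\phi_\tau=\theta_{Q,\Delta}$, the first marginal is $\phi_Q$. The strategy uses
\begin{equation}
W_1=\lfloor T/\Delta\rfloor,\qquad W_2=T\bmod\Delta,\qquad U_2=\E[X_1|W_2,Y_1],\label{eq:aux}
\end{equation}
and, in its basic form, $X_1=T$. The decoder learns the shift $W_2$ from earlier outputs, so it only has to distinguish the points of $W_2+\Delta\Z$. The encoder has a choice among these points, and it uses this choice to describe future shifts.

\begin{proposition}\label{prop:scheme}
For all $Q,N,\Delta>0$, the pair $\big(\Pi_Q(\Delta)\,e^{2\epsilon_N(\Delta)},\ \sum_{j\geq1}m_N(j\Delta)\big)$ is achievable.
\end{proposition}

For the values $Q=10$ and $N=1$ used in \cite{LO21}, the choice $\Delta=8$ and \eqref{eq:Pibounds} give $S_{\mathsf{c}}(3.76)<0.0034$. Time sharing between linear schemes costs $0.524$ at this power.

The basic strategy attains the exponent in \eqref{eq:main}. To attain the constant $K$, we will move each lattice point by a distance of order $N$. The next theorem shows that the law \eqref{eq:law} is forced.

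\begin{theorem}\label{th:structure}
Let $P$, $Q$, $\Delta$ and $\tau$ be as in Theorem~\ref{th:main}. Let $N\to0$ along a sequence, and consider designs of arbitrary lengths such that
\begin{equation}
\limsup\gp\leq P,\qquad\liminf\big(-8N\log\gs\big)\geq\Delta^2.\label{eq:expopt}
\end{equation}
Then the law of $(X_{0,t},X_{1,t})$, averaged over $t$, converges weakly to \eqref{eq:law}. Moreover, no sequence of designs with causal encoders satisfies \eqref{eq:expopt}.
\end{theorem}

The proofs of Proposition~\ref{prop:scheme} and Theorem~\ref{th:structure} are in Sec.~\ref{sec:upper} and \ref{sec:structure}, respectively.

\subsection*{Discussion}

In the limit, the internal state of an optimal design has the smooth positive density $\rho k$. Its lattice structure appears only after conditioning on the past outputs. By the last assertion of Theorem~\ref{th:structure}, scalar policies, with or without time sharing, have a strictly smaller exponent at every $P\in(0,Q)$. For Gaussian strategies, in contrast, block coding brings no gain when the decoder is causal \cite{LO24,ZOL24}.

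As $P/Q\to0$, the wrapped state becomes uniform and $\Delta^2\sim2\pi eP$. A uniform scalar quantizer with the same power has a squared step close to $12P$. The ratio $\pi e/6$ of the two exponents is the classical $1.53$~dB granular gain of vector quantization. It is thus fully available to a decoder that must answer without delay.

\section{Conclusion}

For small noise and any fixed power below $Q$, the power-estimation trade-off with a causal decoder is governed by the entropy of the initial state modulo a lattice. Shifted lattices with slightly adjusted gaps attain the optimal cost up to a factor $1+o(1)$, and requiring densities costs nothing. The exact trade-off at a fixed noise level remains open in general. Our results do not decide whether the optimal internal state of the scalar problem has a density.

\section{Proofs}

\subsection{Lower bound for Theorem \ref{th:uniform}}\label{sec:lowerU}

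We begin with two lemmas that serve for all the lower bounds. The first gives non-asymptotic forms of estimates from \cite{ABAK14}. For $p,p'\geq0$ and $\ell>0$, define
\begin{equation}
\Phi(p,p',\ell)=\ell^2\int\frac{p\,\phi_N(y)\;p'\phi_N(y-\ell)}{p\,\phi_N(y)+p'\phi_N(y-\ell)}\,dy,
\end{equation}
with $\Phi=0$ if $pp'=0$. The estimation cost of Witsenhausen's two-point strategy with levels $\pm a$ is $\Phi(\frac12,\frac12,2a)$.

\begin{lemma}\label{lem:two}
For $p,p',\ell>0$ and $z=\ell^2/(4N)$,
\begin{align}
\exp\Big(-\frac{N}{2\ell^2}\Big(\pi^2+\log^2\frac{p'}{p}\Big)\Big)&\leq\frac{\Phi(p,p',\ell)}{\sqrt{pp'}\,m_N(\ell)}\leq1,\label{eq:PhiSharp}\\
\Phi(\tfrac12,\tfrac12,\ell)&\geq N\,\frac{z\,e^{-z/2}}{\sqrt{1+z}}.\label{eq:PhiCrude}
\end{align}
Let $(u_i)$ be an increasing sequence of points with weights $p_i\geq0$. For every measurable $g$,
\begin{equation}
\sum_ip_i\,\E\big[(u_i-g(u_i+Z_1))^2\big]\geq\sum_i\Phi(p_i,p_{i+1},u_{i+1}-u_i).\label{eq:chain}
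\end{equation}
If $X$ is independent of $Z_1$, $\Pr(X=u_i)=p_i$ with $\sum_ip_i=1$, and $Y=X+Z_1$, then
\begin{equation}
\E\big[\mathrm{Var}(X|Y)\big]\leq\sum_{i<j}\sqrt{p_ip_j}\,m_N(u_j-u_i),\qquad
H(X|Y)\leq2\sum_{i<j}\sqrt{p_ip_j}\,e^{-(u_j-u_i)^2/(8N)}.\label{eq:union}
\end{equation}
\end{lemma}

Consider a design with $\gp<\infty$ and with deterministic bounded decoders. Let $J$ be an independent uniform index in $\{1,\dots,n\}$. Let $X_0,U_1,X_1,Z_1,Y_1$ denote the $J$-th components of the sequences, and put $W=(J,Y_1^{J-1})$. Then $X_0\sim\mc{N}(0,Q)$, the noise $Z_1$ is independent of $(W,X_0,X_1)$, and $U_{2,J}=g(W,Y_1)$ for a bounded function $g$. With
\begin{equation}
r_w(u)=\E\big[(u-g(w,u+Z_1))^2\big],
\end{equation}
we have $\gs=\E[r_W(X_1)]$. The second lemma extracts a constellation from the decoder.

\begin{lemma}\label{lem:reduction}
Let $d\geq\sqrt{32N}$, $s=Ne^{-d^2/(8N)}$, $\delta=3\sqrt s$ and $\alpha\in(0,1)$, and suppose that $\gs\leq\alpha s$. There are finite sets $\mc{A}_w\subset\R$, whose points are at least $d$ apart, and a function $T$ of $(W,X_1)$ with values in $\mc{A}_W\cup\{*\}$, with the following properties.

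(a) If $T\neq*$, then $|X_1-T|\leq\delta$ and $r_W(T)\leq r_W(X_1)$.

(b) Given $W=w$, the pair $(X_0,T)$ has a density $p_w(x,u)$ with respect to the product of the Lebesgue and counting measures. For any $\Delta>0$, take $\tau=\Pi_Q(\Delta)$ and set
\begin{equation}
q(x,u)=\psi(x)\phi_\tau(u-x)\quad(u\in\R),\qquad q(x,*)=\alpha\,\psi(x)/\Delta .
\end{equation}
Then $D=\E\big[\log\big(p_W(X_0,T)/q(X_0,T)\big)\big]$ satisfies
\begin{equation}
D\leq\frac{(\sqrt{\gp}+\delta)^2-\tau}{2\tau}+\frac{\delta^2}{2N}+\frac\alpha2\log\Big(1+\frac{\gp}{\alpha N}\Big)+\alpha\log\frac{\Delta}{\alpha\sqrt\tau}.\label{eq:Dup}
\end{equation}
\end{lemma}

Put $M_w=\sum_{u\in\mc{A}_w}k(u)$. By \eqref{eq:unfold}, the mass of $q$ on $\R\times(\mc{A}_w\cup\{*\})$ is $\alpha+M_w$. With $\mu=\alpha+\E[M_W]$, the number $D+\log\mu$ is therefore a relative entropy between two probability distributions, and
\begin{equation}
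D+\log\mu\geq0.\label{eq:Dlow}
\end{equation}

We now prove the lower bound in Theorem~\ref{th:uniform}. All implied constants in this paragraph are absolute, and $\Lambda$ is large. By Lemma~\ref{lem:density}, it suffices to bound $\gp$ for designs as above with $\gs\leq2S$. Apply Lemma~\ref{lem:reduction} with
\begin{equation}
\alpha=1/\Lambda,\qquad d^2=\Delta^2=8N\big(\Lambda-\log(2\Lambda)\big).
\end{equation}
Then $\alpha s=2S$ and $\delta^2=18N\Lambda e^{-\Lambda}$. Lemma~\ref{lem:Pi} and $Q\geq N$ give $N/2\leq\Pi_N(\Delta)\leq\tau\leq N\Lambda$. The intervals $(u-\Delta,u]$, $u\in\mc{A}_w$, are disjoint, so \eqref{eq:kF} gives $M_w\leq1$. Hence $D\geq-\alpha$ by \eqref{eq:Dlow}. If $\gp\leq\tau$, then \eqref{eq:Dup} yields
\begin{equation}
-\frac1\Lambda\leq\frac{\gp-\tau}{2\tau}+O\Big(\frac{\log\Lambda}{\Lambda}\Big).
\end{equation}
In all cases, $\gp\geq\tau\,(1-O(\Lambda^{-1}\log\Lambda))$. Finally, Lemma~\ref{lem:Pi} gives $\tau\geq\Pi_Q(\sqrt{8N\Lambda})\,(1-\Lambda^{-1}\log(2\Lambda))$, which proves the bound.

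\subsection{Proof of Theorem \ref{th:structure}}\label{sec:structure}

Here and in Sec.~\ref{sec:lowerM}, $\tau=P=\Pi_Q(\Delta)$, $N$ is small, and $C$ denotes constants that depend only on $P$ and $Q$. By Lemma~\ref{lem:density}, we may assume that the decoders are deterministic and bounded. By \eqref{eq:expopt}, we can choose $d\leq\Delta$ such that
\begin{equation}
\beta=\Delta-d\to0,\qquad\gs\leq N^3e^{-d^2/(8N)}.\label{eq:dchoice}
\end{equation}
Apply Lemma~\ref{lem:reduction} with $\alpha=N^2$. Since $\delta$ is exponentially small in $1/N$,
\begin{equation}
D\leq\frac{\gp-P}{2P}+CN^2\log\frac1N.\label{eq:Dsmall}
\end{equation}

\subsubsection{Closeness to $q$}
List $\mc{A}_w$ in increasing order as $(u_i)$. Summing \eqref{eq:kF} and using $0\leq F\leq1$, we obtain
\begin{equation}
1-M_w\geq\sum_i\Gamma_i,\qquad\Gamma_i=F(u_{i+1}-\Delta)-F(u_i)\geq-C\beta e^{-u_i^2/C},\label{eq:telescope}
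\end{equation}
where the sum runs over consecutive pairs. The last inequality follows from $u_{i+1}-\Delta\geq u_i-\beta$ and Lemma~\ref{lem:kernel}. As the points are at least $\Delta/2$ apart,
\begin{equation}
M_w\leq1+C\beta\qquad\text{for every }w.\label{eq:Mup}
\end{equation}
Define
\begin{equation}
\zeta=\big((\gp-P)_++\beta+N\big)^{1/5}\to0,\qquad L=\big\lceil(\log(1/\zeta))^{1/4}\big\rceil\to\infty.
\end{equation}
By \eqref{eq:Dlow}, \eqref{eq:Dsmall} and \eqref{eq:Mup}, both $|\mu-1|$ and $D+\log\mu$ are at most $C\zeta^5$. Write $\|\cdot\|$ for the $L^1$ norm on $\R\times(\mc{A}_w\cup\{*\})$. Pinsker's inequality gives
\begin{equation}
\E\|p_W-q\|\leq\sqrt{2(D+\log\mu)}+|\mu-1|\leq\zeta^2.
\end{equation}
Call $w$ \emph{regular} if $\|p_w-q\|\leq\zeta$, and let $\reg$ be the indicator that $W$ is regular. By Markov's inequality, $\E[\reg]\geq1-\zeta$.

\subsubsection{Regular constellations are nearly lattices}
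Let $w$ be regular. Comparing total masses gives $M_w\geq1-\alpha-\zeta$. By \eqref{eq:kF} and Lemma~\ref{lem:kernel}, the disjoint intervals $(u_i-d,u_i]$ have total $\eta$-measure at least $M_w-C\beta\geq1-C\zeta$. On the window $|u|\leq(L+5)\Delta$,
\begin{equation}
\min\big(k(u),\eta(u)\big)\geq e^{-CL^2}=\zeta^{o(1)}.\label{eq:window}
\end{equation}
The part of the window that these intervals leave uncovered thus has length at most $\zeta^{1-o(1)}$.

Index the points so that $a_w=u_0$ is the smallest non-negative one. It follows that $a_w$ exists and lies in $[0,2\Delta]$, that $u_i$ exists for $|i|\leq L+1$, and that the gaps between these points lie in $[d,d+\zeta^{1-o(1)}]$. Put $\bar u_i=a_w+i\Delta$ and $p_i=\Pr(T=u_i|W=w)$. Then, uniformly over regular $w$ and $|i|\leq L+1$,
\begin{equation}
|u_i-\bar u_i|\leq\sqrt\zeta,\qquad p_i=(1+o(1))\,k(\bar u_i).\label{eq:lattice}
\end{equation}
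The second estimate uses $|p_i-k(u_i)|\leq\zeta$, the Lipschitz property of $k$, and \eqref{eq:window}.

For a bounded Lipschitz function $\varphi$ on $\R^2$ we deduce, uniformly over regular $w$,
\begin{equation}
\E\big[\varphi(X_0,X_1)\,\big|\,W=w\big]=\sum_{i\in\Z}\int\varphi(x,\bar u_i)\,\psi(x)\,\phi_P(\bar u_i-x)\,dx+o(1).\label{eq:test}
\end{equation}
Indeed, the event $T=*$ has conditional probability at most $\alpha+\zeta$. Replacing $X_1$ by $T$ and $p_w$ by $q$ costs $O(\delta+\zeta)$. Replacing $u_i$ by $\bar u_i$ for $|i|\leq L$ costs $O(L\sqrt\zeta)$. The terms with $|i|>L$ contribute $O(e^{-L^2/C})$ to either sum.

\subsubsection{The law of the shift}
Take $\varphi(x,u)=e^{2\pi\mathrm{i}jx/\Delta}$ with $j\in\Z$. By \eqref{eq:unfold}, equation \eqref{eq:test} becomes
\begin{equation}
\E\big[e^{2\pi\mathrm{i}jX_0/\Delta}\,\big|\,W=w\big]=e^{-2\pi^2j^2P/\Delta^2}\,e^{2\pi\mathrm{i}ja_w/\Delta}+o(1).\label{eq:fourier}
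\end{equation}
Averaging over $W$ and using $X_0\sim\mc{N}(0,Q)$ gives
\begin{equation}
\E\big[\reg\,e^{2\pi\mathrm{i}ja_W/\Delta}\big]\to e^{-2\pi^2j^2(Q-P)/\Delta^2}.
\end{equation}
These limits are the Fourier coefficients of $\rho$. So, conditionally on regularity, $a_W\bmod\Delta$ converges in law to the density $\rho$ on the circle. A continuous function $\chi$ with Gaussian decay has a continuous periodization, and therefore
\begin{equation}
\E\Big[\reg\sum_{i\in\Z}\chi(\bar u_i)\Big]\to\int_\R\rho\,\chi.\label{eq:shift}
\end{equation}
The same limit holds if the sum is restricted to $|i|\leq L$. Equations \eqref{eq:test} and \eqref{eq:shift} prove the weak convergence to \eqref{eq:law}.

If the encoder is causal, then $X_0$ is independent of $W$. Taking absolute values in \eqref{eq:fourier} with $j=1$ gives $e^{-2\pi^2Q/\Delta^2}=e^{-2\pi^2P/\Delta^2}+o(1)$. This is impossible because $P<Q$.

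\subsection{Lower bound for Theorem \ref{th:main}}\label{sec:lowerM}

It suffices to consider a sequence $N\to0$ along which $S^\star(P)\leq K\,m_N(\Delta)$. Choose designs with deterministic bounded decoders such that
\begin{equation}
\gp\leq P+N^2,\qquad\gs\leq S^\star(P)+N\,m_N(\Delta).
\end{equation}
For small $N$ we have $\gs\leq e^{-\Delta^2/(8N)}$, so \eqref{eq:dchoice} holds with $d^2=\Delta^2-24N\log(1/N)$. We use the construction of Sec.~\ref{sec:structure} with this $d$. Now $\beta=O(N\log(1/N))$ and $N^{1/5}\leq\zeta\leq N^{1/6}$, so $L^2$ is of order $\sqrt{\log(1/N)}$. In particular,
\begin{equation}
\beta\big(\zeta+e^{-L^2/C}\big)=o(N).\label{eq:negligible}
\end{equation}
For regular $w$ and $|i|\leq L$, let
\begin{equation}
\ell_i=u_{i+1}-u_i=\Delta+O(\sqrt\zeta),\qquad z_i=\frac{\ell_i^2-\Delta^2}{8N}.
\end{equation}
All the $o(1)$ terms below are uniform in $w$ and $i$.

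\subsubsection{A constraint on the gaps}
By \eqref{eq:Dlow} and \eqref{eq:Dsmall},
\begin{equation}
1-\E[M_W]\leq\alpha+1-e^{-D}\leq\alpha+D\leq o(N).
\end{equation}
For irregular $w$ we use \eqref{eq:Mup}. For regular $w$ we use \eqref{eq:telescope}, where the terms with $|i|>L$ sum to at least $-C\beta e^{-L^2/C}$. With \eqref{eq:negligible}, this gives $\E[\reg\sum_{|i|\leq L}\Gamma_i]\leq o(N)$.

By the mean value theorem, $\Gamma_i$ is the product of $\ell_i-\Delta=8Nz_i/(\ell_i+\Delta)$ and the value of $\eta$ at a point within $\sqrt\zeta$ of $\bar u_i$. By \eqref{eq:window} and the Lipschitz property of $\eta$, we can write $\Gamma_i=(4N/\Delta)\,\eta_iz_i$ with $\eta_i=(1+o(1))\,\eta(\bar u_i)$. Thus
\begin{equation}
\E\Big[\reg\sum_{|i|\leq L}\eta_iz_i\Big]\leq o(1).\label{eq:budget}
\end{equation}

\subsubsection{The cost of the gaps}
Lemma~\ref{lem:reduction}(a) and \eqref{eq:chain} give
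\begin{equation}
\gs\geq\E\big[r_W(T)\mathbf{1}_{\{T\neq*\}}\big]\geq\E\Big[\reg\sum_{|i|\leq L}\Phi(p_i,p_{i+1},\ell_i)\Big].
\end{equation}
By \eqref{eq:window} and \eqref{eq:lattice}, $N\log^2(p_{i+1}/p_i)=O(NL^4)\to0$. Also, $m_N(\ell_i)=(\ell_i/\Delta)\,e^{-z_i}\,m_N(\Delta)$. Hence \eqref{eq:PhiSharp} yields
\begin{equation}
\frac{\gs}{m_N(\Delta)}\geq\E\Big[\reg\sum_{|i|\leq L}b_i\,e^{-z_i}\Big],\qquad b_i=(1+o(1))\,b(\bar u_i).\label{eq:cost}
\end{equation}

\subsubsection{Optimization}
For $A,B>0$ and $z\in\R$, we have $Be^{-z}+Az\geq A(1+\log(B/A))$. Combining \eqref{eq:cost} with $\lambda$ times \eqref{eq:budget}, we obtain
\begin{equation}
\frac{\gs}{m_N(\Delta)}+o(1)\geq\E\Big[\reg\sum_{|i|\leq L}\lambda\eta_i\Big(1+\log\frac{b_i}{\lambda\eta_i}\Big)\Big].
\end{equation}
By Lemma~\ref{lem:kernel}, the function $\eta\,(1+|\log(b/\eta)|)$ has Gaussian decay. We may therefore replace $\eta_i$ and $b_i$ by $\eta(\bar u_i)$ and $b(\bar u_i)$ with a total error $o(1)$. By \eqref{eq:shift} and \eqref{eq:K}, the right-hand side tends to
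\begin{equation}
\lambda\int\rho\,\eta\,\Big(1+\log\frac{b}{\lambda\eta}\Big)=\lambda\int\rho\,\eta=K.
\end{equation}
This proves $\liminf_{N\to0}S^\star(P)/m_N(\Delta)\geq K$.

\subsection{Upper bounds for Theorems \ref{th:main} and \ref{th:uniform}}\label{sec:upper}

Consider the law \eqref{eq:law} and the variables \eqref{eq:aux}, for any $\Delta>0$ and $\tau\in(0,Q)$. The variable $T$ has density $\rho k$. Hence $W_2$ has density $\rho$ on $[0,\Delta)$, and given $W_2=a$, the variable $T$ equals $u\in a+\Delta\Z$ with probability $k(u)$. By \eqref{eq:unfold}, $\int\psi(x)\rho(x+y)\,dx=1$ for all $y$, so $T-X_0\sim\mc{N}(0,\tau)$. It follows that
\begin{equation}
I(W_1,W_2;X_0)=\E\bigg[\log\frac{\phi_\tau(T-X_0)}{k(T)\,\theta_{Q,\Delta}(X_0)}\bigg]
=H(W_1|W_2)-\frac12\log\frac{\tau}{\Pi_Q(\Delta)},
\end{equation}
where $H(W_1|W_2)$ is finite by Lemma~\ref{lem:kernel}. Whenever $X_1$ is a function of $T$, the constraint \eqref{eq:IC} thus reads
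\begin{equation}
H(W_1|W_2,Y_1)\leq\frac12\log\frac{\tau}{\Pi_Q(\Delta)}.\label{eq:IC2}
\end{equation}

\subsubsection{Proposition \ref{prop:scheme}}
Let $\tau=\Pi_Q(\Delta)e^{2\epsilon_N(\Delta)}$. If $\tau\geq Q$, cancel the state. Otherwise take $X_1=T$, which uses power $\tau$. Any probability vector satisfies $\sum_i\sqrt{p_ip_{i+j}}\leq1$. Applying \eqref{eq:union} conditionally on $W_2$ therefore bounds the left-hand side of \eqref{eq:IC2} by $\epsilon_N(\Delta)$, and the estimation cost by $\sum_{j\geq1}m_N(j\Delta)$. Theorem~\ref{th:coding} completes the proof.

\subsubsection{Theorem \ref{th:uniform}}
Take $\Delta^2=8N(\Lambda+\log\Lambda)$ in Proposition~\ref{prop:scheme}. The estimation cost is $O(S/\sqrt\Lambda)$, which is at most $S$ for large $\Lambda$. We have $\epsilon_N(\Delta)=O(e^{-\Lambda})$, and Lemma~\ref{lem:Pi} gives $\Pi_Q(\Delta)\leq\Pi_Q(\sqrt{8N\Lambda})\,(1+\Lambda^{-1}\log\Lambda)$. This is the required bound on the power.

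\subsubsection{Theorem \ref{th:main}}
Let $\Pi_Q(\Delta)=P$. Functions without a subscript refer to $\tau=P$. Fix $\varepsilon>0$ and set
\begin{equation}
\xi=\Big(\log\frac{b}{\lambda\eta}-\varepsilon\Big)\mathbf{1}_{[-R,R]}.
\end{equation}
By \eqref{eq:K}, as $R\to\infty$ we have $\int\rho\eta\xi\to-\varepsilon\int\rho\eta$ and $\int\rho be^{-\xi}\to e^\varepsilon K$. Fix $R$ so large that
\begin{equation}
\int\rho\,\eta\,\xi<0,\qquad\int\rho\,b\,e^{-\xi}\leq e^{2\varepsilon}K.\label{eq:xi}
\end{equation}
The function $\omega(u)=(4/\Delta)\sum_{j\geq1}\xi(u-j\Delta)$ is bounded, and $\omega(u+\Delta)-\omega(u)=4\xi(u)/\Delta$. We use the law \eqref{eq:law} with
\begin{equation}
\tau=P+N^2,\qquad X_1=T+N\omega(T),
\end{equation}
and we mark the corresponding functions with the subscript $\tau$. They converge pointwise as $N\to0$, and Lemma~\ref{lem:kernel} provides domination.

\emph{Power.} Since $\int(u-x)\phi_\tau(u-x)\psi(x)\,dx=-\tau k_\tau'(u)=\tau\big(\eta_\tau(u-\Delta)-\eta_\tau(u)\big)$ and $\rho_\tau$ is periodic,
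\begin{equation}
\E\big[(T-X_0)\,\omega(T)\big]=\tau\int\rho_\tau(u)\,\eta_\tau(u)\big(\omega(u+\Delta)-\omega(u)\big)\,du=\frac{4\tau}{\Delta}\int\rho_\tau\eta_\tau\xi .
\end{equation}
Therefore $\E[U_1^2]=P+(8NP/\Delta)\int\rho\eta\xi+o(N)$. By \eqref{eq:xi}, this is less than $P$ for small $N$.

\emph{Information constraint.} Given $W_2$, the values of $X_1$ that correspond to $T=u$ and $T=u+\Delta$ differ by $\Delta+4N\xi(u)/\Delta$. This is at least $3\Delta/4$ for small $N$. By \eqref{eq:union}, the left-hand side of \eqref{eq:IC2} is at most $\epsilon_N(3\Delta/4)$, which is exponentially small in $1/N$. The right-hand side is $\frac12\log(1+N^2/P)$, so \eqref{eq:IC2} holds for small $N$.

\emph{Estimation cost.} The function $m_N$ decreases on $[2\sqrt N,\infty)$. Separating the consecutive pairs in \eqref{eq:union} from the others gives
\begin{align}
\E\big[(X_1-U_2)^2\big]&\leq\int\rho_\tau(u)\,b_\tau(u)\,m_N\Big(\Delta+\frac{4N\xi(u)}{\Delta}\Big)\,du+\sum_{j\geq2}m_N\Big(\frac{3j\Delta}{4}\Big)\nonumber\\
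&=m_N(\Delta)\Big(\int\rho\,b\,e^{-\xi}+o(1)\Big).
\end{align}
Theorem~\ref{th:coding} and \eqref{eq:xi} yield $\limsup_{N\to0}S^\star(P)/m_N(\Delta)\leq e^{2\varepsilon}K$. Letting $\varepsilon\to0$ and using Lemma~\ref{lem:density} completes the proof of Theorem~\ref{th:main}.

\subsection{Proof of Lemma \ref{lem:density}}

Replace $g_t$ by $\E[X_{1,t}|Y_1^t]$, which does not increase $\gs$, and clip it to $[-B,B]$. The clipped estimates converge in $L^2$ as $B\to\infty$, which proves the first claim.

For bounded decoders, the map $u^n\mapsto\sum_t\E[(u_t-g_t(u^t+Z_1^t))^2]$ is continuous, because the noise is Gaussian, and it grows at most quadratically. Add independent $\mc{N}(0,\sigma^2\mathbb{I})$ vectors to $U_1^n$ and to $U_2^n$. Then each of $X_0^n,U_1^n,Y_1^n,U_2^n$ has a density given the preceding ones. By dominated convergence, both costs tend to their original values as $\sigma\to0$. Hence $S_{\mathsf{c}}\leq S^\star$. The reverse inequality holds by definition.

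\subsection{Proof of Lemma \ref{lem:Pi}}

Let $G\sim\mc{N}(0,v)$ and $\theta=\theta_{v,\Delta}$. The bound $h_v(\Delta)\leq\log\Delta$ gives the right inequality in \eqref{eq:Pibounds}. For non-negative numbers $x_j$,
\begin{equation}
\log\Big(1+\sum_jx_j\Big)\leq\Big(\sum_jx_j\Big)^{1/2}\leq\sum_j\sqrt{x_j}.\label{eq:logsqrt}
\end{equation}
Since $\int\sqrt{\phi_v(x)\phi_v(x+\ell)}\,dx=e^{-\ell^2/(8v)}$, we get
\begin{equation}
0\leq\frac12\log\frac{v}{\Pi_v(\Delta)}=\E\Big[\log\frac{\theta(G)}{\phi_v(G)}\Big]\leq\epsilon_v(\Delta).
\end{equation}
This proves \eqref{eq:Pibounds}, and it shows that $\Pi_v$ has limits $0$ and $v$ at the ends of $(0,\infty)$.

The heat equation $\partial_v\theta=\theta''/2$ gives $2\,\partial_vh_v(\Delta)=\int_0^\Delta\theta'^2/\theta$. Moreover, $\theta'(x)/\theta(x)=-\E[G\,|\,G\bmod\Delta=x]/v$. As $G$ is not a function of $G\bmod\Delta$, it follows that $0\leq2v\,\partial_vh_v(\Delta)<1$. The scaling relation $h_v(\Delta)=\log\Delta+h_{v/\Delta^2}(1)$ then gives
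\begin{equation}
\Delta\,\partial_\Delta h_v(\Delta)=1-2v\,\partial_vh_v(\Delta)\in(0,1].
\end{equation}
All the monotonicity claims follow.

\subsection{Proof of Lemma \ref{lem:kernel}}

The function $1/\psi(x)=\sum_{j\in\Z}\exp\big(-(2j\Delta x+j^2\Delta^2)/(2Q)\big)$ is even and convex. Hence $\psi$ is non-decreasing on $(-\infty,0]$ and non-increasing on $[0,\infty)$. Since $\theta_{Q,\Delta}$ is smooth, positive and periodic, $\psi(x)+|\psi'(x)|\leq C(1+|x|)\phi_Q(x)$. Define
\begin{equation}
F_0(x)=\sum_{j\geq0}\psi(x-j\Delta)=1-\sum_{j\geq1}\psi(x+j\Delta).
\end{equation}
Use the first series for $x\leq0$ and the second for $x\geq0$. They show that $F_0$ has limits $0$ and $1$, and that $0\leq F_0'(x)\leq Ce^{-x^2/C}$. So $F_0'$ is a probability density, and $\psi(x)=F_0(x)-F_0(x-\Delta)$.

Convolution with $\phi_\tau$ gives $\eta=F_0'*\phi_\tau$ and \eqref{eq:kF}. The Lipschitz property and the upper bound for $\eta$ follow. For the lower bound, choose $R$ such that $F_0'$ has mass at least $1/2$ on $[-R,R]$. Then $\eta(u)\geq\frac12\phi_\tau(|u|+R)$. By \eqref{eq:kF}, these properties pass to $k$.

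\subsection{Proof of Lemma \ref{lem:two}}

Let $\nu=\frac12\log(p'/p)$. Centering the integral at $\ell/2$ and then changing variables gives
\begin{equation}
\frac{\Phi(p,p',\ell)}{\sqrt{pp'}}=\ell^2e^{-\ell^2/(8N)}\int\frac{\phi_N(y)\,dy}{2\cosh\big(\nu+\ell y/(2N)\big)}
=m_N(\ell)\int\frac{e^{-2N(x-\nu)^2/\ell^2}}{\pi\cosh x}\,dx.
\end{equation}
The probability density $1/(\pi\cosh x)$ has mean $0$ and variance $\pi^2/4$. So the last integral is at most one, and Jensen's inequality gives the lower bound in \eqref{eq:PhiSharp}. Inequality \eqref{eq:PhiCrude} follows from the middle expression with $\nu=0$ and $\cosh x\leq e^{x^2/2}$.

Put $f_i(y)=p_i\phi_N(y-u_i)$, and split $(u_i-g)^2=(g-u_i)_+^2+(u_i-g)_+^2$. Since $(g-u_i)_++(u_{i+1}-g)_+\geq u_{i+1}-u_i$, the Cauchy--Schwarz inequality gives
\begin{equation}
f_i\,(g-u_i)_+^2+f_{i+1}\,(u_{i+1}-g)_+^2\geq\frac{f_if_{i+1}}{f_i+f_{i+1}}\,(u_{i+1}-u_i)^2 .
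\end{equation}
Integrating over $y$ and summing over $i$ proves \eqref{eq:chain}. Finally,
\begin{equation}
\E\big[\mathrm{Var}(X|Y)\big]=\sum_{i<j}(u_j-u_i)^2\int\frac{f_if_j}{\sum_lf_l}\leq\sum_{i<j}\Phi(p_i,p_j,u_j-u_i),
\end{equation}
and $H(X|Y)=\sum_i\int f_i\log\big(1+\sum_{j\neq i}f_j/f_i\big)$. Thus \eqref{eq:union} follows from \eqref{eq:PhiSharp} and \eqref{eq:logsqrt}.

\subsection{Proof of Lemma \ref{lem:reduction}}

\subsubsection{The constellation}
Since $g$ is bounded, $r_w$ is continuous, and the sets $\mc{G}_w=\{u:r_w(u)\leq s\}$ are compact and bounded uniformly in $w$. If two points of $\mc{G}_w$ are at distance $\ell>0$, then $\Phi(\frac12,\frac12,\ell)\leq s$ by \eqref{eq:chain}.

The right-hand side of \eqref{eq:PhiCrude} is log-concave in $z$. It exceeds $s$ at $\ell=d$, where $z\geq8$ and $Ne^{-z/2}=s$. It also exceeds $s$ at $\ell=\delta$, where $Nz=9s/4$ and $z\leq\frac94e^{-4}$. So it exceeds $s$ for all $\ell\in[\delta,d]$, and no distance in $[\delta,d]$ occurs within $\mc{G}_w$. As $2\delta<d$, the set $\mc{G}_w$ splits into compact clusters of diameter less than $\delta$ that are more than $d$ apart. Their number is bounded uniformly in $w$.

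In each cluster, select the leftmost minimizer of $r_w$, and let $\mc{A}_w$ be the set of selected points. These choices are measurable because $r_w(u)$ is measurable in $w$ and continuous in $u$. If $X_1\in\mc{G}_W$, let $T$ be the selected point of its cluster. Otherwise let $T=*$. Then (a) holds, and Markov's inequality gives $\alpha'=\Pr(T=*)\leq\gs/s\leq\alpha$.

\subsubsection{The information constraint}
The components of $X_0^n$ are independent and the channel is memoryless, so
\begin{equation}
n\,I(X_0;W,Y_1)=\sum_tI(X_{0,t};Y_1^t)\leq I(X_0^n;Y_1^n)\leq I(X_1^n;Y_1^n)=n\,I(X_1;Y_1|W)<\infty .
\end{equation}
In particular $X_0$ has a density given $W$, and so $p_w$ exists. We also have $I(X_1;Y_1|W)=I(X_0;Y_1|W)+I(X_1;Y_1|W,X_0)$. Subtracting $I(X_0;Y_1|W)$ gives the genie-aided constraint of \cite{LO21}, which is the first inequality in
\begin{equation}
I(X_0;W)\leq I(X_1;Y_1|W,X_0)\leq H(T|W,X_0)+I(X_1;Y_1|W,X_0,T).
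\end{equation}
On $\{T\neq*\}$ the channel input is within $\delta$ of $T$. On $\{T=*\}$ it differs from $X_0$ by $U_1$, and $\E[U_1^2|T=*]\leq\gp/\alpha'$ if $\alpha'>0$. We apply the Gaussian capacity bound in both cases. Since $x\mapsto x\log(1+A/x)$ is non-decreasing for $A\geq0$,
\begin{equation}
I(X_0;W)-H(T|W,X_0)\leq\frac{\delta^2}{2N}+\frac\alpha2\log\Big(1+\frac{\gp}{\alpha N}\Big).\label{eq:leak}
\end{equation}

\subsubsection{The divergence}
We have $\E[\log p_W(X_0,T)]=-h(X_0|W)-H(T|W,X_0)$. Since $\tau=\Pi_Q(\Delta)$, we also have $-\E[\log\psi(X_0)]=h(X_0)-\frac12\log(2\pi e\tau)$. Therefore
\begin{equation}
D=I(X_0;W)-H(T|W,X_0)+\frac{\E\big[(T-X_0)^2\mathbf{1}_{\{T\neq*\}}\big]-\tau}{2\tau}+\alpha'\log\frac{\Delta}{\alpha\sqrt{2\pi\tau}} .
\end{equation}
By (a) and Minkowski's inequality, the expectation is at most $(\sqrt{\gp}+\delta)^2$. The last logarithm is positive by \eqref{eq:Pibounds}, so $\alpha'$ may be replaced by $\alpha$. Together with \eqref{eq:leak}, this proves \eqref{eq:Dup}.

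\end{document}
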